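\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\xs}{\bm{x}^{\star}}
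\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ns}[1]{\|#1\|_{(s)}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Proof of Time-Data Tradeoffs for the Proximal-Gradient Homotopy Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the time-data tradeoffs that Lv, Cui, and Liu obtained for the proximal-gradient homotopy method under sub-Gaussian measurements. A single argument covers sparse vectors and low-rank matrices, with the original continuation parameters, sample size conditions, error bounds, and probability. It is carried out in one norm, the Euclidean norm of the $s$ largest entries or singular values. In this norm, the proximal step is controlled by Weyl's inequality and the triangle inequality, and the sensing matrix by one union bound. Neither subdifferentials nor chaining are needed.
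\end{abstract}

\section{Introduction}
Many tasks in signal processing and statistics require estimating a signal $\xs\in\RR^n$ from the linear measurements
\begin{equation}\label{model}
  \by=\bA\xs+\bom,
\end{equation}
where the sensing matrix $\bA\in\RR^{m\times n}$ is known and the noise $\bom\in\RR^m$ is not. If $\xs$ is sparse, or is a matrix of low rank, this can be done with $m$ much smaller than $n$. A standard estimator solves
\begin{equation}\label{penalized}
  \min_{\bx}\ \frac12\|\bA\bx-\by\|_2^2+\lambda\cR(\bx),
\end{equation}
with $\cR$ the $\ell_1$-norm or the nuclear norm. Homotopy methods take proximal-gradient steps for \eqref{penalized} while gradually lowering $\lambda$, see e.g., \cite{XZ,EF,Yang}.

A time-data tradeoff describes how the convergence rate of such an algorithm improves as $m$ grows. In \cite{ORS}, Oymak, Recht, and Soltanolkotabi proved sharp tradeoffs for projected gradient descent. In \cite{OS}, Oymak and Soltanolkotabi treated a homotopy scheme that draws fresh measurements at every step. In \cite{LCL}, Lv, Cui, and Liu showed that one set of measurements suffices, both for sparse vectors and for low-rank matrices.

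The proof in \cite{LCL} has three parts. First, the iterates are shown to stay structured, by testing the optimality condition of the proximal step against a specially built element and reaching a contradiction. For matrices, this element comes from an intersection of singular subspaces. Second, the error is bounded through subgradient inequalities. These two parts are carried out separately for each structure. Third, the sensing matrix is controlled by a uniform noise bound from \cite{CL} and by the matrix deviation inequality \cite{LMPV}, which rests on Talagrand's majorizing measure theorem.

This paper proves both theorems of \cite{LCL} by one elementary argument. The first two parts are replaced by a single inequality for thresholding (Lemma~\ref{lem:threshold}), whose proof takes a few lines. The induction then passes one scalar bound from each step to the next, with no hypothesis on a support or a subspace. The third part becomes a union bound over a net in the same norm. We quote only three classical properties of singular values and the scalar inequalities of Hoeffding and Bernstein.

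\section{Preliminaries}
This section fixes a notation that serves vectors and matrices alike. We write $\mathbb{S}^{n-1}$ for the Euclidean unit sphere and $\bg$ for a standard Gaussian vector in $\RR^n$.

\begin{definition}[Sub-Gaussian norm]
As in \cite{LCL}, for a random variable $X$ we put
\[
  \|X\|_{\psi_2}=\inf\{t>0:\EE[\exp(X^2/t^2)-1]\le2\}.
\]
This is within a factor $\sqrt2$ of the norm in \cite{HDP}. A random vector $\bm a$ is sub-Gaussian if $\|\bm a\|_{\psi_2}=\sup_{\bu\in\mathbb{S}^{n-1}}\|\ip{\bm a}{\bu}\|_{\psi_2}$ is finite, and isotropic if $\EE\,\bm a\bm a^T=\bm I$. Since $\exp(u)-1\ge u$, isotropy implies $\|\bm a\|_{\psi_2}^2\ge1/2$.
\end{definition}

\begin{definition}[Gaussian complexity]
For a bounded set $\cT\subseteq\RR^n$, let $\gamma(\cT)=\EE\sup_{\bv\in\cT}|\ip{\bg}{\bv}|$.
\end{definition}

\begin{definition}[The two settings]
In the \emph{sparse setting}, $\sigma_1(\bx)\ge\sigma_2(\bx)\ge\cdots$ are the magnitudes of the entries of $\bx$. In the \emph{low-rank setting}, we identify $\RR^{d\times d}$ with $\RR^n$ for $n=d^2$, so that $\|\cdot\|_2$ is the Frobenius norm, and the $\sigma_i(\bx)$ are the singular values in decreasing order. Both lists are continued by zeros. In either setting, for integers $k,s\ge1$,
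\begin{gather*}
  \cS_k=\{\bx:\sigma_{k+1}(\bx)=0\},\qquad
  \cT_k=\cS_k\cap\mathbb{S}^{n-1},\\
  \cR(\bx)=\sum_i\sigma_i(\bx),\qquad
  \ns{\bx}=\Big(\sum_{i\le s}\sigma_i(\bx)^2\Big)^{1/2}.
\end{gather*}
\end{definition}

Thus $\cS_k$ consists of the $k$-sparse vectors or of the matrices of rank at most $k$, and $\cS_k-\cS_l\subseteq\cS_{k+l}$.

\begin{fact}\label{fact:sv}
The following hold in both settings.
\begin{itemize}
\item[(a)] $\ns{\bz}=\max_{\bv\in\cT_s}\ip{\bv}{\bz}$.
\item[(b)] $\sigma_{i+j-1}(\bx+\bz)\le\sigma_i(\bx)+\sigma_j(\bz)$ for $i,j\ge1$.
\item[(c)] For $\tau\ge0$, the proximal map
\[
  \prox_{\tau\cR}(\bz)=\argmin_{\bx}\Big\{\tau\cR(\bx)+\frac12\|\bx-\bz\|_2^2\Big\}
\]
replaces each $\sigma_i(\bz)$ by $\max\{\sigma_i(\bz)-\tau,0\}$ and keeps the signs, or the singular vectors, of $\bz$.
\end{itemize}
\end{fact}

For matrices, these are the Eckart--Young theorem \cite{EY}, Weyl's inequality \cite[Theorem 3.3.16]{HJ}, and \cite[Theorem 2.1]{CCS}. For vectors, (a) is the Cauchy--Schwarz inequality, (b) is the case of diagonal matrices, and (c) is soft thresholding.

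By (a), $\ns{\cdot}$ is a norm and $\gamma(\cT_s)=\EE\ns{\bg}$. We also have the \emph{splitting inequality}
\begin{equation}\label{split}
  \ip{\bx}{\bz}\le j\,\ns{\bx}\ns{\bz}
  \quad\text{for }\bx\in\cS_{js},\ \bz\in\RR^n.
\end{equation}
Indeed, grouping the entries of $\bx$, or the terms of its singular value decomposition, writes $\bx$ as a sum of $j$ elements of $\cS_s$ of Euclidean norm at most $\ns{\bx}$, and (a) applies to each.

The step size is always $\mu=1/m$. Let $\bM=\bm I-\mu\bA^T\bA$, and let $\bw=\bom/\|\bom\|_2$, with $\bw=\bm0$ if $\bom=\bm0$. The two restricted singular values of \cite{LCL} are
\begin{align*}
  \rho_{s,k}&=\max_{\bv\in\cT_s,\,\bu\in\cT_k}\ip{\bv}{\bM\bu}
             =\max_{\bu\in\cT_k}\ns{\bM\bu},\\
  \xi_s&=\max_{\bv\in\cT_s}\ip{\bv}{\bA^T\bw}=\ns{\bA^T\bw}.
\end{align*}

\section{Time-Data Tradeoffs for Sparse Signals}
The proximal-gradient homotopy method starts at $\bx_0=\bm0$ and, given continuation parameters $\lambda_t$, computes
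\begin{equation}\label{update}
  \bx_{t+1}=\prox_{\lambda_t\mu\cR}\big(\bx_t-\mu\bA^T(\bA\bx_t-\by)\big).
\end{equation}
By \eqref{model}, the argument of the proximal map is $\xs+\bp_t$, where
\begin{equation}\label{perturbation}
  \bp_t=\bM(\bx_t-\xs)+\mu\bA^T\bom.
\end{equation}
Each update therefore thresholds a perturbed copy of the signal. The next lemma is all we need to know about this operation.

\begin{lemma}[Thresholding a perturbed signal]\label{lem:threshold}
In either setting, let $\xs\in\cS_s$, $\ns{\bp}\le b$, and $\tau=b/\sqrt s$. Then $\bx^+=\prox_{\tau\cR}(\xs+\bp)$ satisfies
\begin{equation}\label{key}
  \ip{\bx^+-\xs}{\bz}\le6b\,\ns{\bz}
  \quad\text{for all }\bz\in\RR^n.
\end{equation}
\end{lemma}

In other words, the error obeys the same bound against test vectors as an element of $\cS_s$ of length $6b$. This one inequality yields both the Euclidean error bound and the hypothesis of the lemma at the next step. It leads to the following result, which is \cite[Theorem 1]{LCL}.

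\begin{theorem}[Time-data tradeoffs for sparse signals]\label{thm:sparse}
There are absolute constants $c,C,C',C''$ with the following property. In the model \eqref{model}, let $\xs$ be $s$-sparse. Let the rows $\bA_i$ of $\bA$ be independent, centered, isotropic, and sub-Gaussian, and put $K=\max_i\|\bA_i\|_{\psi_2}$. Let $\bom$ be fixed or independent of $\bA$, with $\|\bom\|_2\le\delta$. For $\eta\ge0$, assume
\begin{equation}\label{samples}
  \sqrt m>CK^2\big(\gamma(\cT_{2s})+\eta\big),
\end{equation}
and define
\[
  \rho=\frac{C'K^2}{\sqrt m}\big(\gamma(\cT_{2s})+\eta\big),\quad
  \xi=C''K\big(\gamma(\cT_{2s})+\eta\big).
\]
Take $\Delta_0\ge\|\xs\|_2$ and run \eqref{update} with the $\ell_1$-norm and
\begin{equation}\label{lambda1}
  \lambda_t=\frac{\xi_s\delta+\rho_{s,2s}\Delta_t/\mu}{\sqrt s},\qquad
  \Delta_{t+1}=\rho\Delta_t+\frac{\xi\delta}{m}.
\end{equation}
Then, with probability at least $1-c\exp(-\eta^2)$,
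\begin{equation}\label{bound}
  \|\bx_{t+1}-\xs\|_2\le\rho^{t+1}\Delta_0+\frac{\xi}{1-\rho}\frac{\delta}{m}
\end{equation}
holds simultaneously for all $t\ge0$.
\end{theorem}

\begin{remark}[Noise model]
Independence of $\bom$ and $\bA$ is implicit in \cite{LCL}, whose Lemma 4 concerns a fixed vector, and it cannot be dropped. Let $\bA$ have independent random signs as entries, and take $\xs=(\delta/\sqrt m,0,\ldots,0)^T$ and $\bom=-\bA\xs$. Then $\by=\bm0$ and all iterates vanish. The error stays at $\delta/\sqrt m$, which violates \eqref{bound} for large $t$ once $\sqrt m$ is a large multiple of $\gamma(\cT_{2s})+\eta$.
\end{remark}

\begin{remark}[Group sparse signals]
For disjoint groups of coordinates, let $\sigma_i(\bx)$ be the sorted Euclidean norms of the groups. Parts (a) and (c) of Fact~\ref{fact:sv} hold as for vectors, with directions in place of signs. Part (b) holds because the $\sigma_i(\bx)$ are the singular values of the block diagonal matrix whose blocks are the groups, written as columns. The splitting \eqref{split} is done group by group. Our proof thus gives Theorem~\ref{thm:sparse} for group sparse signals as well, an extension announced in \cite[Remark 3]{LCL}.
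\end{remark}

\begin{remark}[Related works]
In \cite{Yang}, Yang et al.\ analyze the same iteration for vectors, with a recursion of the same form for $\Delta_t$. They count the entries above the threshold and track the support, and their noise term involves $\|\bA^T\bom\|_\infty$. In \cite{Ndaoud}, Ndaoud studies hard thresholding of vectors at decreasing levels, using the decomposition \eqref{perturbation} and measuring the noise by its $s$ largest entries. In \cite{CK}, Carpentier and Kim hard-threshold singular values and control the error in the operator norm, assuming a restricted isometry constant of order $1/\sqrt r$ for rank $r$. In \cite[Section 4.5]{McRae}, McRae bounds the rank of the minimizer of \eqref{penalized} by using the norm $\|\cdot\|_{(r)}$ to count the large singular values of a perturbation. The first display in our proof of Lemma~\ref{lem:threshold} is the counting idea of \cite{Yang,McRae}. Inequality \eqref{key} is a bound in the dual of $\ns{\cdot}$, known for vectors as the $k$-support norm (with $k=s$) \cite{AFS}.

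On the probabilistic side, proofs of restricted isometry by nets and splitting are standard \cite{BDDW,MPT,CP}. We count our net by Talagrand's Gaussian shift argument \cite[Section 3.3]{LT} for the dual Sudakov inequality of Pajor and Tomczak-Jaegermann \cite{PT}. What we add to these ideas is the estimate \eqref{key}, which closes the induction at the exact parameters of \cite{LCL} for both structures, and the use of one norm for the iteration, the net, and the Gaussian complexity.
\end{remark}

\section{Time-Data Tradeoffs for Low-Rank Matrices}
In the low-rank setting, $\bA\in\RR^{m\times d^2}$ acts on vectorized matrices, and we write $\bX^\star$ and $\bX_t$ for $\xs$ and $\bx_t$. Lemma~\ref{lem:threshold} already covers this case, so no further argument is needed for the next result, which is \cite[Theorem 2]{LCL}.

\begin{theorem}[Time-data tradeoffs for low-rank matrices]\label{thm:lowrank}
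Let $\bX^\star\in\RR^{d\times d}$ satisfy $\rank(\bX^\star)\le r$, and let $\bA$, $K$, $\bom$, $\delta$, and the absolute constants be as in Theorem~\ref{thm:sparse}. For $\eta\ge0$, assume
\begin{equation}\label{samples2}
  \sqrt m>CK^2\big(\gamma(\cT_{3r})+\eta\big),
\end{equation}
and define
\[
  \rho=\frac{C'K^2}{\sqrt m}\big(\gamma(\cT_{3r})+\eta\big),\quad
  \xi=C''K\big(\gamma(\cT_{3r})+\eta\big).
\]
Take $\Delta_0\ge\|\bX^\star\|_F$ and run \eqref{update} with the nuclear norm and
\begin{equation}\label{lambda2}
  \lambda_t=\frac{\xi_r\delta+\rho_{r,3r}\Delta_t/\mu}{\sqrt r},\qquad
  \Delta_{t+1}=\rho\Delta_t+\frac{\xi\delta}{m}.
\end{equation}
Then, with probability at least $1-c\exp(-\eta^2)$,
\[
  \|\bX_{t+1}-\bX^\star\|_F\le\rho^{t+1}\Delta_0+\frac{\xi}{1-\rho}\frac{\delta}{m}
\]
holds simultaneously for all $t\ge0$.
\end{theorem}

\begin{remark}[Other parameters and initial points]
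Let $k=2s$ in Theorem~\ref{thm:sparse} and $(s,k)=(r,3r)$ in Theorem~\ref{thm:lowrank}. The proof uses $\lambda_t$ only through the inequalities
\[
  \rho_{s,k}\Delta_t+\mu\xi_s\delta\le\sqrt s\,\mu\lambda_t\le\Delta_{t+1}/6.
\]
Hence both theorems also hold for $\lambda_t=m\Delta_{t+1}/(6\sqrt s)$, which does not require computing any restricted singular value. The proof also allows any initial point with $\bx_0-\xs\in\cS_k$ and $\|\bx_0-\xs\|_2\le\Delta_0$.
\end{remark}

\section{Conclusion}
In this paper, we have derived both time-data tradeoffs of \cite{LCL} from one thresholding inequality and one net. The dependence on every parameter is unchanged. The absolute constants are left unspecified in \cite{LCL}, and we have not tried to optimize them. The argument relies on Fact~\ref{fact:sv} and \eqref{split}, so it does not address general convex regularizers.

\appendices

\section{Proofs of Lemma \ref{lem:threshold} and Theorems \ref{thm:sparse} and \ref{thm:lowrank}}

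\begin{proof}[Proof of Lemma \ref{lem:threshold}]
By Weyl's inequality,
\[
  \sigma_{2s}(\xs+\bp)\le\sigma_{s+1}(\xs)+\sigma_s(\bp)
  \le\ns{\bp}/\sqrt s\le\tau.
\]
Fact~\ref{fact:sv}(c) then gives $\bx^+\in\cS_{2s}$, so $\bx^+-\xs\in\cS_{3s}$. It also gives $\sigma_1(\bx^+-\xs-\bp)\le\tau$, so
\[
  \ns{\bx^+-\xs}\le\sqrt s\,\tau+\ns{\bp}\le2b.
\]
Now apply \eqref{split} with $j=3$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:sparse} and \ref{thm:lowrank}]
Put $k=2s$ for Theorem~\ref{thm:sparse} and $(s,k)=(r,3r)$ for Theorem~\ref{thm:lowrank}, so that $s\le k\le3s$. We will take $C=C'$, so the sample size condition says that $\rho<1$. We first prove the error bound on the event
\begin{equation}\label{event}
  6\rho_{s,k}\le\rho\quad\text{and}\quad6\xi_s\le\xi,
\end{equation}
and then estimate the probability of this event.

\textbf{Step 1: Prove convergence on the event \eqref{event}.}
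Let $\bh_t=\bx_t-\xs$. We show by induction that
\begin{equation}\label{invariant}
  \ns{\bM\bh_t}\le\rho_{s,k}\Delta_t.
\end{equation}
This holds for $t=0$ because $\bh_0\in\cS_k$ and $\|\bh_0\|_2\le\Delta_0$. If it holds for $t$, then \eqref{perturbation}, the choice of $\lambda_t$, and \eqref{event} give
\[
  \ns{\bp_t}\le\rho_{s,k}\Delta_t+\mu\xi_s\delta
  =\sqrt s\,\mu\lambda_t\le\Delta_{t+1}/6.
\]
Lemma~\ref{lem:threshold} with $b=\sqrt s\,\mu\lambda_t$ yields
\begin{equation}\label{tested}
  \ip{\bh_{t+1}}{\bz}\le\Delta_{t+1}\ns{\bz}
  \quad\text{for all }\bz.
\end{equation}
Take $\bz=\bM\bv$ and maximize over $\bv\in\cT_s$. Since $\bM$ is symmetric and $\rho_{s,s}\le\rho_{s,k}$, we obtain \eqref{invariant} for $t+1$. Thus \eqref{tested} holds for every $t\ge0$. Taking $\bz=\bh_{t+1}$ in it and using $\ns{\bz}\le\|\bz\|_2$, we conclude that
\[
  \|\bh_{t+1}\|_2\le\Delta_{t+1}
  \le\rho^{t+1}\Delta_0+\frac{\xi}{1-\rho}\frac{\delta}{m}.
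\]

\textbf{Step 2: Bound the probability of the event \eqref{event}.}
We use a finite set of test vectors and two scalar tail bounds.

\begin{lemma}\label{lem:net}
There is a nonrandom set $\cN\subseteq\cT_s$ with $|\cN|\le2\exp(128\gamma(\cT_s)^2)$ such that
\[
  \ns{\bz}\le2\max_{\bu\in\cN}\ip{\bu}{\bz}
  \quad\text{for all }\bz\in\RR^n.
\]
\end{lemma}
The proof is in Appendix~\ref{app:net}.

\begin{fact}[Hoeffding and Bernstein inequalities]\label{fact:tail}
There is an absolute constant $L\ge1$ with the following property. Let $(X_i,Y_i)$, $1\le i\le m$, be independent pairs of centered random variables with $\psi_2$-norms at most $K$. Fix $\bw$ with $\|\bw\|_2\le1$, and let $0\le a\le\sqrt m$. Then each of the inequalities
\[
  \sum_iw_iX_i\le LKa,\quad
  \frac1m\sum_i\big(\EE X_iY_i-X_iY_i\big)\le\frac{LK^2a}{\sqrt m}
\]
fails with probability at most $2\exp(-a^2)$. The first is \cite[Theorem 2.6.3]{HDP}. The second is \cite[Theorem 2.8.1]{HDP}, applied to the centered products, which are sub-exponential by \cite[Lemma 2.7.7]{HDP}.
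\end{fact}

By conditioning on $\bom$, we may treat $\bw$ as fixed. Set
\[
  \Gamma=\gamma(\cT_k)\ge\gamma(\cT_s),\qquad a=16(\Gamma+\eta),
\]
and choose $C=C'=1152L$ and $C''=192L$. Since $K^2\ge1/2$, the sample size condition implies $a\le\sqrt m$. Apply Fact~\ref{fact:tail} with $X_i=\ip{\bA_i}{\bu}$ and $Y_i=\ip{\bA_i}{\bv}$, for which $\EE X_iY_i=\ip{\bu}{\bv}$. By the union bound,
\[
  \ip{\bu}{\bA^T\bw}\le LKa
  \quad\text{and}\quad
  \ip{\bv}{\bM\bu}\le\frac{LK^2a}{\sqrt m}
\]
hold for all $\bu,\bv\in\cN$, except with probability at most
\[
  2\big(|\cN|+|\cN|^2\big)e^{-a^2}
  \le12e^{256\Gamma^2-a^2}\le12e^{-\eta^2}.
\]
When they hold, Lemma~\ref{lem:net} gives $\xi_s\le2LKa=\xi/6$. Using the symmetry of $\bM$, then \eqref{split} with $j=3$ once and Lemma~\ref{lem:net} twice, we also get
\begin{align*}
  \rho_{s,k}&\le3\max_{\bv\in\cT_s}\ns{\bM\bv}
  \le6\max_{\bu\in\cN}\ns{\bM\bu}\\
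  &\le12\max_{\bu,\bv\in\cN}\ip{\bv}{\bM\bu}
  \le\frac{12LK^2a}{\sqrt m}=\frac{\rho}{6}.
\end{align*}
This is \eqref{event}, and both theorems follow with $c=12$.
\end{proof}

\section{Proof of Lemma \ref{lem:net}}\label{app:net}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Write $\gamma=\gamma(\cT_s)=\EE\ns{\bg}$ and $\beta=16\gamma$, and let $\cD=\{\bz:\ns{\bz}\le2\gamma\}$. Markov's inequality gives $\PP(\bg\in\cD)\ge1/2$. For $\bu\in\cT_s$, shifting the Gaussian density and using $\cD=-\cD$, we find
\begin{align*}
  \PP(\bg\in\beta\bu+\cD)
  &=e^{-\beta^2/2}\,\EE\big[\mathbf{1}_{\cD}(\bg)\cosh(\beta\ip{\bu}{\bg})\big]\\
  &\ge\tfrac12e^{-128\gamma^2}.
\end{align*}
Suppose that distinct points of $\cN\subseteq\cT_s$ are more than $1/4$ apart in the norm $\ns{\cdot}$. Then the sets $\beta\bu+\cD$, $\bu\in\cN$, are disjoint, so $|\cN|\le2e^{128\gamma^2}$. Let $\cN$ be a largest such set.

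Given $\bz$, choose $\bv\in\cT_s$ with $\ip{\bv}{\bz}=\ns{\bz}$. By maximality, some $\bu\in\cN$ has $\ns{\bv-\bu}\le1/4$. Since $\bv-\bu\in\cS_{2s}$, inequality \eqref{split} with $j=2$ gives
\[
  \ns{\bz}=\ip{\bu}{\bz}+\ip{\bv-\bu}{\bz}
  \le\ip{\bu}{\bz}+\tfrac12\ns{\bz}.
\]
Hence $\ns{\bz}\le2\ip{\bu}{\bz}$.
\end{proof}

\end{document}
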